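# Boltzmann Walks on the Signed p-adic Sudoku Objective Solve Sparse Puzzles with Blank Lines in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a polynomial convergence theorem for stochastic local search on Sudoku. Fix any $\delta>0$. Consider an $n\times n$ puzzle whose clues have a sufficiently small constant density in every unit and for every symbol, and which leaves a fraction $\delta$ of the lines of each band and stack without clues. Every such puzzle has a solution. A Boltzmann walk on the conflict count, at inverse temperature $\Theta(\log n)$, finds one in polynomial expected time from every starting state. The result covers swaps inside boxes. With a constant weight on the box constraints, it also covers single-cell updates and a coordinatewise Zubarev walk on $\mathbb Z_p^{n^2}$. The main step is a repair theorem, proved by recurrence in a limit of puzzles, which shows that the loss has no deep local minima.

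| Term used here | Meaning | Reference |
|---|---|---|
| line; band; stack | row or column; row of boxes; column of boxes | Section 2 |
| blank line; marked line | designated clue-free line; any other line | Section 2 |
| box state | filling in which every box is a permutation | Section 2 |
| chain | alternating sequence of swaps between two parallel lines | Lemma 2 |
| free cell; port | cell on two blank lines; cell on exactly one | Section 5.1 |
| effect | change in the symbol counts of the marked lines | Section 5.1 |

## 1 Introduction

Local search treats a Sudoku puzzle as a minimisation problem. It fills every cell, counts the pairs of equal entries that share a unit, and makes small random changes that favour a lower count.

Baker [1] realises this count as a signed $p$-adic regression loss with one coefficient per cell. He minimises it on small puzzles with a finite version of Zubarev's random walk [2], and explicitly leaves convergence unclaimed. Simulated annealing has been used on Sudoku at least since Lewis [3]. We know of no polynomial bound for such a search as the grid grows, even for the empty grid.

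There are two difficulties. A cell has about $3n$ peers and only $n$ values, so removing one conflict usually creates another. The classical remedy is to push a conflict along an alternating path until it disappears. But such a path can have length $n$, and clues of constant density typically stop it after a bounded number of steps.

This paper shows that any fixed proportion of clue-free lines overcomes both difficulties. Its contributions are as follows.

- Polynomial expected hitting time, from every start, for two Boltzmann walks on every sufficiently sparse puzzle with such lines (Theorem 1). There may be $\Theta(n^2)$ adversarially chosen clues, spread over 99% of the rows and columns.
- A repair theorem (Theorem 2). Any non-solution can be improved by changing boundedly many cells and then following boundedly many alternating paths.
- Solvability of all these puzzles. Under the same density condition, without the blank lines, Dukes and Nimegeers [4] obtain a fractional completion.
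- Polynomial convergence of a walk on $\mathbb Z_p^{n^2}$ driven by the signed objective itself (Corollary 4).

The results are asymptotic. The constants come from a compactness argument and give no information about $9\times9$ puzzles.

Section 2 fixes notation and Section 3 gives an example. Section 4 derives convergence from the repair theorem, which is proved in Section 5. Section 6 treats the $p$-adic walk, and Section 7 discusses related work.

## 2 Preliminaries

Let $k\ge2$ and $n=k^2$. The $n\times n$ grid is divided into $k\times k$ boxes, which form $k$ horizontal *bands* and $k$ vertical *stacks*. A *line* is a row or column, and a *unit* is a line or box. A *puzzle* assigns symbols from $\{1,\dots,n\}$ to some cells, called clues, with no repetition in any unit.

**Definition 1 (Sparse puzzle).** A puzzle is *$(\varepsilon,\delta)$-sparse* if

1. every unit contains at most $\varepsilon n$ clues;
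2. every symbol is a clue at most $\varepsilon k$ times in each band and each stack;
3. every band has at least $\delta k$ clue-free rows, and every stack has at least $\delta k$ clue-free columns.

Conditions 1 and 2 are the density conditions of [4]. For the analysis, designate exactly $d=\lceil\delta k\rceil$ clue-free lines in each band and stack as *blank*, and call all other lines *marked*. The walks do not use this designation.

Let $D_i$ be the singleton clue if cell $i$ has one, and $\{1,\dots,n\}$ otherwise. A *state* is a point $x\in\prod_iD_i$. It is a *box state* if every box contains every symbol once. Write $n_U(s)$ for the number of copies of $s$ in the unit $U$, and put
$$H(x)=\sum_{\text{lines }\ell}\sum_s\binom{n_\ell(s)}2+21\sum_{\text{boxes }Q}\sum_s\binom{n_Q(s)}2 .$$
The solutions are the states with $H=0$. On box states the second sum vanishes, and $H$ is exactly the peer-conflict count of [1].

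For a prime $p>n$, the corresponding signed objective on $\mathbb Z_p^{n^2}$ is
$$L(x)=\alpha\sum_i\sum_{a\in D_i}|x_i-a|_p-\sum_\ell\sum_{\{i,j\}\subset\ell}|x_i-x_j|_p-21\sum_Q\sum_{\{i,j\}\subset Q}|x_i-x_j|_p .$$
Distinct symbols are at $p$-adic distance one, so $L-H$ is constant on states.

**Definition 2 (Boltzmann walks).** Fix $\beta>0$.

- The *box walk* runs on box states. It picks a uniformly random pair of non-clue cells sharing a box, and keeps or swaps their entries with probabilities proportional to $e^{-\beta H}$.
- The *cell walk* runs on all states. It picks a uniformly random cell $i$ and resamples its value from $D_i$ with probabilities proportional to $e^{-\beta H}$.

Both walks are reversible for the weights $e^{-\beta H}$.

We also need a relaxed loss. For a box state $x$, let
$$E(x)=\min_m\sum_\ell\sum_s\binom{m_\ell(s)}2 .$$
Here $m$ ranges over nonnegative integer arrays that agree with the counts of $x$ on marked lines and give each symbol total $k$ over the lines of each band and each stack. Thus $E\le H$, and $E$ depends only on the marked counts. By convexity, $E(x)=H(x)$ unless the counts of some symbol differ by at least two between two blank lines of one band or stack.

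## 3 A worked example

Take $k=2$ and consider one band of a box state.
$$\begin{array}{c|c}1\;2&1\;3\\3\;4&2\;4\end{array}
\quad\longrightarrow\quad
\begin{array}{c|c}3\;2&1\;3\\1\;4&2\;4\end{array}
\quad\longrightarrow\quad
\begin{array}{c|c}3\;2&1\;4\\1\;4&2\;3\end{array}$$
The upper row repeats 1. Swapping in the first column makes it repeat 3 instead, and swapping in the last column repairs both rows. The number of row conflicts is $2,2,0$, while every column and box keeps its symbols. The sequence can also be traced backwards, which will let us bound the time a random walk needs to follow it.

Clues obstruct this repair. If the upper entries 2 and 3 are clues, neither copy of 1 starts a usable sequence. Our strategy is to transfer the discrepancy to blank lines first.

## 4 A general convergence theorem

**Theorem 1 (Polynomial convergence).** For every $\delta\in(0,\frac12]$ there are $\varepsilon>0$ and $C$ with the following property. Every $(\varepsilon,\delta)$-sparse puzzle has a solution. If $\beta\ge C\log n$, both walks reach a solution from every starting state in at most $e^{C\beta}$ expected steps. In particular, $\beta=C\log n$ gives at most $n^{C^2}$ expected steps.

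The proof rests on the following deterministic statement.

**Theorem 2 (Bounded repair).** For every $\delta\in(0,\frac12]$ there are $\varepsilon>0$ and $M$ with the following property. Let $x$ be a box state of an $(\varepsilon,\delta)$-sparse puzzle with $k\ge M$. Suppose $H(x)>0$ and no symbol occurs more than ten times in a line. Then some box state $x'$ differs from $x$ in at most $M$ cells and satisfies $E(x')<H(x)$.

### 4.1 From descending paths to hitting times

**Lemma 1 (Path bound).** Let $P$ be a finite Markov chain, reversible for positive weights $\pi$, and let $N$ be a set of states. Suppose each $x\in N$ has a random path $\Gamma_x$ of at most $K$ steps, ending at $x^*$, with all earlier states in $N$. Assume that

1. $\sum_x\Pr[z\in\Gamma_x]\le R$ for every $z\in N$;
2. every step $y\to z$ of $\Gamma_x$ has $\pi(y)P(y,z)\ge\kappa\pi(x)$;
3. either $x^*\notin N$ or $\pi(x^*)\ge4R\pi(x)$.

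Then the expected time to leave $N$ from $x$ is at most
$$\frac{8KR}{\kappa}\Bigl(1+\log\frac{\pi(N)}{\pi(x)}\Bigr).$$

*Proof.* Erase loops from the paths. Let $f$ vanish outside $N$, and put
$$\mathcal D(f)=\langle f,(I-P)f\rangle_\pi=\tfrac12\sum_{y,z}\pi(y)P(y,z)(f(y)-f(z))^2 .$$
By Cauchy–Schwarz,
$$f(x)^2\le2f(x^*)^2+2K\sum_{y\to z\text{ in }\Gamma_x}(f(y)-f(z))^2 .$$
Multiply by $\pi(x)$, average over the path and sum over $x$. The hypotheses give
$$\|f\|_\pi^2\le\tfrac12\|f\|_\pi^2+4KR\kappa^{-1}\mathcal D(f).$$
Hence $I-P_N\succeq\Lambda^{-1}I$, where $P_N$ is the restriction to $N$ and $\Lambda=8KR/\kappa$.

Run the chain in continuous time at rate one, which preserves expected exit times. The probability of remaining in $N$ until time $t$ is
$$\bigl(e^{-t(I-P_N)}\mathbf 1\bigr)(x)\le\sqrt{\pi(N)/\pi(x)}\;e^{-t/\Lambda}.$$
Integrate the minimum of this bound and 1. ∎

### 4.2 Chains

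Let $r,r'$ be rows of one band with $n_r(a)\ge n_{r'}(a)+2$. In each row separately, number the copies of each symbol $1,2,\dots$. Call a numbered symbol a *token*.

Regard each column as an arc from its token in $r$ to its token in $r'$. All in-degrees and out-degrees are at most one, and the token $(a,n_r(a))$ has in-degree zero. The *chain* follows the maximal path from this token, swapping the two entries of each column in turn. Chains between columns of one stack are defined by transposition.

**Lemma 2 (Chains).**

(a) A chain that meets no clue has at most $n$ swaps and lowers $H$. At each stage, the line counts differ from their initial values in at most four entries, each by one. For a fixed numbering, chains from different symbols use disjoint columns.

(b) Choose the numberings uniformly at random. For every state $z$,
$$\sum_x\sum_{r,r',a}\Pr[\text{the chain from }x\text{ visits }z]\le n^{O(1)} .$$

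*Proof.* (a) Columns and boxes keep their symbols. At each stage, the net change moves one $a$ from $r$ to $r'$ and one symbol in the opposite direction. The last token $(s,i)$ satisfies $n_r(s)<i\le n_{r'}(s)$. So $s\ne a$, and the final change in $H$ is
$$\bigl(n_{r'}(a)-n_r(a)+1\bigr)+\bigl(n_r(s)-n_{r'}(s)+1\bigr)\le-1 .$$
Paths from different sources are disjoint.

(b) Fix $r,r',a$, the number of swaps made, the last column swapped, and the last token brought into $r$. There are $n^{O(1)}$ choices. Together with $z$, they determine the counts of $x$ and the multiset of tokens in each of the two rows of $z$.

Put $\nu(x)=\prod_sn_r(s)!\,n_{r'}(s)!$. There are at most $\nu(z)$ ways to place these tokens on $z$. Each placement determines $x$ and its numbering, by undoing the swaps. That numbering has probability $1/\nu(x)\le n^2/\nu(z)$. ∎

### 4.3 Correctness

*Proof of Theorem 1 from Theorem 2.* Increase $M$ to at least 100, and decrease $\varepsilon$ below $1/M$. Constants may depend on $\delta$. From each state $x$ with $H(x)>0$ we construct a path to a state of smaller loss.

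If $k<M$, there are no clues and the state space has bounded size. Take any shortest path to a solved grid. Now assume $k\ge M$. Note that a symbol repeated in a unit always has a non-clue copy there.

*Case 1: the cell walk has an improving move.* Give an improvable cell its best value.

If the cell walk has no improving move, each non-clue cell has weighted conflict count at most its average over all values, which is below 23. Hence box counts are at most 2 and line counts are at most 23.

*Case 2: some symbol $a$ occurs at least eleven times in a line.* Take a non-clue copy in that line, at $(r,c)$. Swap it with a symbol $b$ at a non-clue cell $(r',c')$ of the same box, where $r'\ne r$ and $c'\ne c$. The change in $H$ is at most
$$n_r(b)+n_c(b)+n_{r'}(a)+n_{c'}(a)-10 .$$
Since box counts are at most 2, each of the four counts sums to at most $2n$ over the cells of the box. There are at least $0.9n$ choices, so some swap lowers $H$.

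*Case 3: all line counts are at most ten, and Case 1 does not apply.* Then $x$ is a box state. Otherwise, replacing a repeated entry of a box by a symbol missing from it would change $H$ by at most $20-21$.

Move to the state $x'$ of Theorem 2 by at most $M$ swaps. This raises $H$ by $O(1)$. As long as the current loss is at least $H(x)$, it exceeds $E(x')$, so there is a chain between two blank lines. Follow it with fresh random numberings. It meets no clue, preserves $E$, and lowers $H$. After $O(1)$ chains the loss is below $H(x)$.

For the cell walk, perform each swap as two cell changes. Stop every path at its first solution. We now apply Lemma 1 with $\pi=e^{-\beta H}$ and $N=\{H>0\}$.

The paths have $O(n)$ steps. A path consisting of one best cell change, or of one improving step of the box walk, has probability at least $n^{-3}$. On all other paths the counts stay bounded and the loss stays below $H(x)+O(1)$. Thus we may take $\kappa=n^{-3}e^{-O(\beta)}$.

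To bound $R$, let $A(y,z)$ be the indicator that $y$ and $z$ differ in at most two cells, plus the sum over all chains from $y$ of the probability of visiting $z$. By Lemma 2(b), $A$ has column sums $n^{O(1)}$. Each path consists of boundedly many moves and chains, so $\Pr[z\in\Gamma_x]\le\sum_{j\le J}A^j(x,z)$ for a constant $J$. Hence $R=n^{O(1)}$.

Hypothesis 3 holds once $e^\beta\ge4R$. Finally, $\log(\pi(N)/\pi(x))\le n^2\log n+O(\beta n^3)$. This gives the time bound. Repeating the descent shows that a solution exists. ∎

**Corollary 3 (Carved puzzles).** Start from any solved grid. Erase $\lceil\delta k\rceil$ lines of each band and stack, and retain every other entry independently with probability at most $\varepsilon/2$. With probability $1-e^{-\Omega(k)}$, both walks at $\beta=C\log n$ solve the resulting puzzle in polynomial expected time from every start.

*Proof.* Chernoff's inequality and a union bound give the $O(k^3)$ inequalities in conditions 1 and 2. ∎

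## 5 Bounded repairs

This section proves Theorem 2. We first show that almost every entry can be displaced without changing the marked counts. We then use such entries to make room for prescribed ones. Every statement about rows and bands also holds for columns and stacks.

### 5.1 Passing to a limit

Suppose Theorem 2 fails for some $\delta$. Choose counterexamples with $\varepsilon=1/i$ and $M=i$, and take their ultraproduct along a nonprincipal ultrafilter. We obtain a box state $x$ with $k$ infinite, $H(x)>0$, and all line counts at most ten. Below, "finite" and $O(\cdot)$ refer to ordinary finite bounds.

We use Loeb measure [5, 6]. The limiting probabilities of internal sets, meaning ultraproducts of sets, extend to a countably additive measure on the $\sigma$-algebra they generate. Fubini's theorem holds for conditioning on an internal random element: it holds for internal events and extends by monotone classes. Our events are built from internal sets by countable operations and by taking measures of sections, so they are measurable.

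"Almost every" refers to the uniform measure on the indicated set. A random element of $W$ is *spread* if each value has probability $O(1/|W|)$. It then avoids any given null set almost surely. The symbol in a spread cell of a unit is spread, because counts are bounded.

Clues are null in every unit. Every symbol is a clue in only a null set of boxes of each band or stack.

A *modification* is a box state differing from $x$ in finitely many cells. By the choice of counterexamples,
$$\text{no modification }x'\text{ satisfies }E(x')<H(x).\tag{1}$$
The *effect* of a modification is its vector of changes to the marked counts. Write $[\ell:a\to b]$ for the vector that replaces one $a$ by $b$ in line $\ell$. It is zero when $\ell$ is blank.

**Definition 3 (Availability).** A vector $\phi$ is *available on* a finite set of cells $U$ if there is a finite $m$ with this property. For every finite set $X$ disjoint from $U$, some modification with effect $\phi$ changes at most $m$ cells, none of them in $X$.

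For a cell $u$ of a marked line $\ell$, write $u\Rightarrow_\ell b$ if $[\ell:x(u)\to b]$ is available on $\{u\}$.

Two rules will be used repeatedly.

**Sum rule.** Vectors available on disjoint sets $U,U'$ have a sum available on $U\cup U'$. Indeed, choose the first modification away from $X\cup U'$. Choose the second away from $X$ and the cells changed by the first.

**Choice rule.** Let $U'$ be a random finite set that almost surely misses any given cell. If $\phi$ is available on $U\cup U'$ with positive probability, it is available on $U$. Indeed, a single bound $m$ works with positive probability, and almost all those outcomes miss $X$.

A cell is *free* if both its lines are blank. A *port* of a marked line is a cell whose other line is blank. The symbols in the free cells of a box, its *free symbols*, have measure $\delta^2$. A uniformly random free symbol is therefore spread. Write $\ell(s)$ for the cell of $\ell$ holding $s$, when there is exactly one.

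**Definition 4 (Loose cell).** A non-clue cell $v$ is *loose in* a marked line $\ell\ni v$ if $\ell(\sigma)\Rightarrow_\ell x(v)$ for almost every free symbol $\sigma$ of its box. It is *loose* if it is loose in each marked line through it.

Let $o$ be a port of $\ell$, and let $v\ne o$ be a loose cell in the same box. Then
$$[\ell:x(o)\to x(v)]\text{ is available on }\{o,v\}.\tag{2}$$
To see this, choose a random free cell $f$ of the box. Move $x(v)$ to $o$, $x(o)$ to $f$, and $x(f)$ to $v$. Looseness cancels the changes caused by replacing the entry at $v$. The sum and choice rules give (2).

Call a line *light* if almost every symbol occurs in it exactly once.

**Lemma 3 (Most lines are light).** In every band, almost every row is light.

*Proof.* Fix two rows $r,r'$ of the band. Suppose a positive fraction of symbols satisfy $n_r(a)\ge n_{r'}(a)+2$. Their chains are disjoint, so a positive fraction of them have bounded length. Only a null fraction meet a clue. One of them lowers $H$, contradicting (1).

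By Fubini, for almost every symbol, either the rows repeating it or the rows missing it form a null set. Each symbol has $k$ copies in the band and at most ten in a row. The sizes of these two sets therefore differ by a factor of at most nine, so both are null. Apply Fubini again. ∎

In particular, in every band, almost every symbol lies in a blank row in a fraction $\delta$ of the boxes.

### 5.2 Recurrence along a line

**Lemma 4 (Recurrence).** Let $r$ be a light marked row.

(a) Almost every port of $r$ is loose.

(b) If almost every blank-row cell of its band is loose, then almost every cell of $r$ is loose in $r$.

*Proof.* Define a Markov chain on the cells of $r$. From $u$, choose a *partner* $v$ in the same box. If $u$ is a port, take a uniform free cell. Otherwise take a uniform blank-row cell in the column of $u$. Move to $u'=r(x(v))$, killing the chain if this cell is undefined or is a clue. Swapping $u$ and $v$ has effect $[r:x(u)\to x(u')]$.

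If $u$ is uniform, then $v$ is uniform among the blank-row cells of the band. By Lemma 3 and the lightness of $r$, killing has probability zero and $u'$ is uniform. Thus the chain is stationary. We omit the subscript on $\Rightarrow_r$.

*Two invariances.* For every fixed symbol $b$ and every fixed cell $w\in r$, a stationary step almost surely satisfies
$$u\Rightarrow b\ \text{ if and only if }\ u'\Rightarrow b,\tag{3}$$
$$w\Rightarrow x(u)\ \text{ if and only if }\ w\Rightarrow x(u').\tag{4}$$

For (3), condition on a non-clue $u$. The cells $v,u'$ almost surely miss any given cell. If $u'\Rightarrow b$ has positive probability, the two rules give $u\Rightarrow b$. So one event is almost surely contained in the other, and stationarity gives them equal measure.

For (4), condition on $u'$. For almost every $u'$, the cell $v$ is uniform among infinitely many cells in distinct boxes, and $u$ lies in the box of $v$. If $w\Rightarrow x(u)$ has positive conditional probability, the two rules give $w\Rightarrow x(u')$. Stationarity again gives equality.

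*A return to the ports.* Start the chain $u_0,u_1,\dots$ at a uniform port, and let $v_j$ be the partner of $u_j$. Ports have measure $\delta$. By Poincaré recurrence, the first time $T\ge1$ at which $u_T$ is a port is almost surely finite. We claim that almost surely
$$u_0\Rightarrow x(u_{T+1}).\tag{5}$$

Fix $u_0$ and a finite $t$. The cell $u_1$ is spread in $r$. The transition matrix has column sums at most $k/d$, so $u_2,\dots,u_t$ are spread too. For any finite $X$, the probability that one of $v_0,u_1,v_1,\dots,u_t$ lies in $X$, or that the box of $u_t$ meets $X$, is therefore $O(1/k)$. A step from a port selects any given symbol with probability at most $1/d^2$. Hence, for every $b$ and every finite $X\not\ni u_0$,
$$\Pr[T=t,\ x(u_{t+1})=b,\ \text{some swap meets }X]=O\bigl(1/(kn)\bigr).$$

On the other hand, the observed pair $(t,b)$ almost surely has probability at least $\eta/n$ for some real $\eta>0$. This is because, for fixed $t$, the pairs of smaller probability have total probability at most $\eta$. For such a pair, some path with this outcome avoids $X$. Erase its loops and perform its swaps. They use distinct cells, and their effects telescope. This proves (5).

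*Proof of (a).* Let $w$ be the result of a second, independent step from $u_0$. Given $(u_0,w)$, the symbol $b=x(u_{T+1})$ is spread. So (3), (5) and Fubini give $w\Rightarrow b$.

Given the whole path, $w$ is spread. Apply (4) backwards along the path to obtain $w\Rightarrow x(u_0)$. Since $w=r(\sigma)$ for a uniform free symbol $\sigma$ of the box of $u_0$, this is (a).

*Proof of (b).* Fix $w\in r$. Call a blank-row cell $v$ of the band *$w$-usable* if it is loose and $w\Rightarrow x(o)$ for almost every port $o$ of $r$ in its box. For such a cell, (2) and the two rules make $[r:x(w)\to x(v)]$ available on $\{w,v\}$.

If a symbol $b$ occupies $w$-usable cells in a positive fraction of the boxes, the choice rule gives $w\Rightarrow b$. The usable cells holding all other symbols form a null subset of the band, by Fubini. Thus $w\Rightarrow x(v)$ for all but a null set of $w$-usable cells $v$.

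Now take a stationary step $(u,v,u')$. Put $w=r(\sigma)$, where $\sigma$ is an independent uniform free symbol of its box. By (a) and the hypothesis, $v$ is almost surely $w$-usable. Since $w$ is spread given the step, we obtain $w\Rightarrow x(v)=x(u')$. Then (4) gives $w\Rightarrow x(u)$. ∎

### 5.3 From almost every band to every band

A symbol is *mobile* in a band if its cell is loose in a positive fraction of that band's boxes. A cell $u$ of a marked row $r$ is *universal* in $r$ if $u\Rightarrow_r b$ for every symbol $b$ mobile in the band.

**Lemma 5 (Insertion).** Suppose almost every cell of a band is loose, and let $r$ be a marked row of that band. Almost every port of $r$ is universal. If $r$ is light, almost every cell of $r$ is universal.

*Proof.* Almost every port $o$ lies in a box $Q$ in which almost every cell is loose. Fix such a port and a mobile symbol $b$.

Choose a uniform port $o'$ of $r$. The cell of $x(o')$ in $Q$ is almost surely loose. With positive probability, the cell of $b$ in the box of $o'$ is loose. Apply (2) twice, to replace $x(o)$ by $x(o')$ and $x(o')$ by $b$. The two rules give $o\Rightarrow_r b$.

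Now let $r$ be light, and let $u$ be a uniform cell of $r$ whose column $c$ is marked. In its box, independently choose a uniform port $v$ of $c$, a uniform port $o$ of $r$, and a uniform free cell $f$, holding $\sigma$. Move $\sigma$ to $u$, $x(u)$ to $v$, and $x(v)$ to $f$. The effect is
$$[r:x(u)\to\sigma]+[c:x(v)\to\sigma].$$
The cell $v$ is spread in the band, so it is almost surely loose, which cancels the second term. Lemma 4(a) gives $r(\sigma)\Rightarrow_r x(o)$, and $o$ is almost surely universal. The two rules show that almost every such $u$ is universal. ∎

**Lemma 6 (No exceptional bands).** In every band and every stack, almost every cell is loose.

*Proof.* Apply Lemma 4(a) to the light marked columns. It shows that almost every blank-row cell of the grid is loose. Hence almost every band satisfies the hypothesis of Lemma 4(b). That lemma and its transpose show that almost every cell of the grid is loose.

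Now fix any band, and take a uniform cell $v$ in it with marked column $c$. Its stack and its symbol are spread as a pair. Almost surely, therefore, almost every cell of that stack is loose and $x(v)$ is mobile in it. Also $c$ is almost surely light. By Lemma 5 for columns, $v$ is loose in $c$.

This verifies the hypothesis of Lemma 4(b) for the fixed band. With Lemma 3, it gives looseness in the row direction as well. ∎

Consequently, in any given band or stack, almost every symbol is mobile.

**Lemma 7 (No exceptional marked lines).** In every marked line almost every cell is universal. Moreover, every marked line is light.

*Proof.* Let $r$ be a marked row. Lemma 5 handles its ports. Take a uniform cell $u\in r$ with marked column $c$. In its box, choose a uniform port $v$ of $c$ and a uniform free cell $f$. Independently choose a uniform port $o$ of the whole row $r$, and let $g$ be the cell holding $x(o)$ in the box of $u$.

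Move $x(g)$ to $u$, $x(u)$ to $v$, $x(v)$ to $f$, and $x(f)$ to $g$. Almost surely $g$ is loose, so we can cancel the changes caused at $g$. What remains is
$$[r:x(u)\to x(o)]+[c:x(v)\to x(o)].$$
Almost surely $c$ is light and $x(v)$ is mobile in its stack. Since $x(o)$ is spread, Lemma 5 cancels the second term. The port $o$ is almost surely universal, so the two rules prove the first assertion.

Suppose $r$ is not light. Its cells with repeated symbols and its missing symbols both have positive measure. Choose a universal cell holding a repeated mobile symbol $a$. Some row $r'$ of the band misses $a$. The choices below are from sets of positive measure. We may therefore take the symbols distinct and mobile, and any cell removed from a marked row universal.

If $r'$ is light, choose $b$ missing from $r$ and occurring once in $r'$. Replace $a$ by $b$ in the counts of $r$, and $b$ by $a$ in those of $r'$. This lowers the conflict count.

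If $r'$ is not light, fix a light blank row $r''$ of the band. Choose $b$ missing from $r$ and $s$ repeated in $r'$, each occurring once in $r''$. Replace $a$ by $b$ in $r$, $s$ by $a$ in $r'$, and $b$ by $s$ in $r''$. The conflict count changes by at most $-1-1+1$.

In both cases the band totals are preserved, and the sum rule realises the changes on marked lines. This contradicts (1). ∎

### 5.4 Moving prescribed symbols

The remaining conflicts may lie entirely in the null sets discarded so far. The next lemma has no exceptional set.

**Lemma 8 (Exchange).** Let $u_1,\dots,u_J$ be finitely many distinct non-clue cells of one band, in rows $r_1,\dots,r_J$. Put $r_{J+1}=r_1$. Some modification has the following effect: one copy of $x(u_j)$ passes from $r_j$ to $r_{j+1}$ for each $j$, and all marked columns keep their counts.

*Proof.* We first describe a random relocation of one symbol. Start with any non-clue cell, holding $a$, in band $B_0$ and stack $S_0$. Let $r^*$ be any row of $B_0$. Choose independent uniform bands $B_1,B_2,B_3$ and stacks $S_1,S_2,S_3$. In the $i$th box below, let $(\rho_i,\gamma_i)$ be the row and column of $a$, and send $a$ to the indicated target.

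| $i$ | Box | Target | The target is spread in |
|---|---|---|---|
| 1 | $(B_0,S_0)$ | $(\rho_2,\gamma_8)$ | its box |
| 2 | $(B_0,S_1)$ | $(r^*,\gamma_3)$ | row $r^*$ |
| 3 | $(B_1,S_1)$ | $(\rho_4,\gamma_2)$ | column $\gamma_2$, given $S_1$ |
| 4 | $(B_1,S_2)$ | $(\rho_3,\gamma_5)$ | its box, given the box |
| 5 | $(B_2,S_2)$ | $(\rho_6,\gamma_4)$ | its box, given the box |
| 6 | $(B_2,S_3)$ | $(\rho_5,\gamma_7)$ | its box, given the box |
| 7 | $(B_3,S_3)$ | $(\rho_8,\gamma_6)$ | row $\rho_8$, given $B_3$ |
| 8 | $(B_3,S_0)$ | $(\rho_7,\gamma_1)$ | column $\gamma_1$ |

The last column follows from the bound on line counts. These moves transfer one $a$ from $\rho_1$ to $r^*$ and preserve its other line counts. Almost surely, all sixteen cells are distinct non-clue cells, and all but the starting cell avoid any given finite set.

Call a target *good* if the symbol it displaces is mobile in its band when its row is marked, and mobile in its stack when its column is marked. Targets 1, 4, 5 and 6 are almost surely good. The other four are almost surely good on the event that
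$$\gamma_3,\ \rho_4,\ \gamma_6,\ \rho_7\text{ are all blank}.\tag{6}$$

Call $a$ *regular* if it lies in blank rows in a fraction $\delta$ of the boxes of almost every band, and likewise for columns and stacks. By Lemma 3, almost every symbol is regular. For regular $a$, event (6) has probability $\delta^4$. So a regular symbol has a relocation with eight good targets, from any non-clue starting cell.

Now proceed in two rounds.

1. Relocate each $x(u_j)$ with $r^*=r_{j+1}$. The displaced symbols are spread, so we may take all of them regular.
2. Relocate each displaced symbol from its cell, with $r^*$ equal to its own row and with all targets good. This round preserves the line counts of the relocated symbols.

Make the choices one after another. Then the only overlaps are that the first-round targets are the second-round starting cells.

In each box, the number of cells left empty equals the number of symbols displaced in the second round. Pair them. For each pair choose a random free cell of the box. Put the displaced symbol there, and put that cell's symbol into the empty cell. The result is a box state.

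Because the row transfers form a cycle, each line gains as many filler symbols $\sigma$ as it loses displaced symbols $s$. The effect therefore differs from the required one by a finite sum of terms $[\ell:s\to\sigma]$. In each term $s$ is mobile in the band or stack of $\ell$, and $\sigma$ is spread. By Lemma 7, the cells $\ell(\sigma)$ almost surely exist and are universal. They are also distinct from one another and from all cells already used. The sum rule cancels every unwanted term. ∎

*Proof of Theorem 2.* After transposing if necessary, some row $r_1$ repeats a symbol $a_1$. Another row $r_2$ of its band misses $a_1$, and so repeats some symbol $a_2$. Continue in this way.

If a row or symbol recurs within twelve steps, we obtain a cycle of distinct rows and distinct symbols. Passing each symbol to the next row lowers the conflict count.

Otherwise pass $a_j$ from $r_j$ to $r_{j+1}$ for $j\le11$, and pass $a_{12}$ from $r_{12}$ to $r_1$. The first eleven transfers each save at least one conflict, and the last costs at most ten.

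Every repeated symbol has a non-clue copy, so Lemma 8 realises these changes on the marked lines. The resulting modification has $E(x')<H(x)$, contradicting (1). ∎

## 6 The walk on the $p$-adic objective

Zubarev's rule [2] draws an increment with Haar density proportional to $e^{-\beta L(x+\xi)}$. Its *coordinatewise* version picks a uniform cell and applies this rule to that coordinate alone. Here neither the symbols nor the clues are hard constraints.

**Corollary 4 (Convergence on $\mathbb Z_p^{n^2}$).** Under the hypotheses of Theorem 1, there is $C'=C'(\delta)$ with the following property. Let $p>n$ and $\alpha\ge e^{C'\beta}\log p$. From every point of $\mathbb Z_p^{n^2}$, the coordinatewise walk reaches a point congruent modulo $p$ to a solution in at most $e^{C'\beta}$ expected steps.

*Proof.* Let $W=23(n-1)$, the total interaction weight at a cell. Write $d_i(t)=\min_{a\in D_i}|t-a|_p$. Since the symbols are distinct modulo $p$,
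$$\sum_{a\in D_i}|t-a|_p=|D_i|-1+d_i(t).$$
Put $\eta=e^{-C''\beta}$, where $C''$ is large. A ball of radius $\eta/2$ has Haar measure at least $\eta/(2p)$. Whatever the other coordinates are, an update therefore satisfies
$$\Pr[d_i(t)>\eta]\le\frac{2p}{\eta}\,e^{\beta W-\beta\alpha\eta/2}\le\eta,$$
provided $C'$ is large compared with $C''$.

Suppose every coordinate is within $\eta$ of its domain. On the ball of radius $\eta$ about an allowed value, the interaction terms at the updated cell differ from their rounded values by at most $W\eta$ in total. The pinning factor has the same integral on each of these balls. So the rounded update differs from a step of the cell walk by $O(\beta W\eta)$ in total variation.

After $n^4$ steps, every coordinate has been updated with probability at least $0.99$. By Theorem 1, the cell walk succeeds within a further $T=\lceil4e^{C\beta}\rceil$ steps with probability at least $3/4$. The total coupling error is $O((n^4+T)\beta W\eta)$, which is below $0.1$ for large $C''$. Each block of $n^4+T$ steps thus succeeds with probability at least $1/2$, from any start. ∎

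## 7 Related work

The signed objective and its edge-weighted form are due to Baker [1]. The box states and swap moves are those of Lewis [3], whose cost counts missing symbols instead of conflicting pairs. Repair by conflict minimisation goes back to Minton, Johnston, Philips and Laird [7].

Chains are the classical alternating paths of edge colouring. Dotan and Linial [8] use similar exchanges to construct one-factorisations while raising the conflict count by only a constant. De Meyer, Kardoš, Lagoutte and Perarnau [9] prove almost sure convergence of a non-increasing random walk to a $(\Delta+1)$-edge-colouring, without a polynomial time bound. Neither paper has prescribed entries. Lemma 1 is a hitting-time form of the canonical-path method of Jerrum and Sinclair [10]. Chen, Sheehan and Zadik [11] give related path criteria for low-temperature chains.

Sudoku completion is NP-complete in general [12]. Sufficiently sparse partial Latin squares are completable; see Bartlett [13] and the earlier work cited there. For Sudoku, Dukes and Nimegeers [4] prove fractional completability under conditions 1 and 2 with $\varepsilon<1/101$ and $k$ large. Cameron, Hilton and Vaughan [14] study completion of a filled rectangle. Pooling the blank lines, as in the definition of $E$, follows the idea of outline squares used in that work.

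## 8 Conclusion

On sparse puzzles with any fixed proportion of blank lines, the Sudoku conflict count has bounded barriers, and Boltzmann walks cross them in polynomial time. Recurrence lets a bounded modification move a conflict out of the marked lines, and chains remove it from the blank ones.

Several cases remain open. The proof does not cover puzzles with clues in every line, which include ordinary random carving at constant density. It also does not cover the focused row-swap heuristics of [1], or single-cell updates with equal weights on boxes and lines. Explicit values of $\varepsilon$ and $C$ would require a quantitative version of Section 5.
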